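# A Short Proof of the Convergence Rates for Semiparametric Estimators of Star-Shaped Densities

Claude

*Autonomous unpublished manuscript*

**Abstract:** Liebscher and Richter estimate a star-shaped density by combining moment estimators of location, scale and shape with a one-dimensional kernel estimator. Their main result gives rates of almost sure convergence, uniformly on compact sets, for a smooth generator and a differentiable or Hölder continuous Minkowski functional. We give a short proof under their moment, kernel and bandwidth conditions. The idea is to integrate the fitted kernel against the model density with the fitted parameters, which yields exactly the ordinary one-dimensional smoothing bias. One argument covers known and estimated contours and both smoothness conditions, and it sharpens the rate in the Hölder case. For Lipschitz continuous Minkowski functionals it also gives asymptotic normality away from the center.

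**Keywords:** star-shaped distributions; kernel density estimators; estimated parameters; strong convergence rates

**AMS Subject Classification:** 62G07; 62G20; 62H12

## 1. Introduction

An elliptically contoured density is determined by finitely many parameters and one function of a single variable. Stute and Werner [1], Cui and He [2] and Liebscher [3] used this structure to estimate multivariate densities by univariate smoothing. Replacing the ellipsoid by a star body leads to the distributions studied in [4–6]. Liebscher and Richter [7] carried the estimator of [3] over to this class. Their main result on uniform strong convergence is Theorem 2 of [7] for a given body, and Theorem 5 for a body with estimated scale and shape.

The difficulty is that the kernel is applied to radii computed from estimated parameters. In [7] these are compared, observation by observation, with the true radii. The comparison costs a factor $1/b$, where $b$ is the bandwidth. For differentiable contours the loss is recovered by expanding the kernel, treating the edge of its support separately, and proving cancellations for the location, scale and shape terms. For Hölder contours the loss remains in the result. The two theorems rest on ten lemmas, two of which refer to [3] for their proofs.

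Here we keep the fitted radii and change the measure instead. For every parameter value $\tau$, the radius defined by $\tau$ has one and the same law under the distribution defined by $\tau$. So it suffices to compare two model densities on a shell of volume $O(b)$, and this volume cancels the height $O(1/b)$ of the kernel. The kernel is never differentiated, and all parameters are treated alike. The probabilistic tools for the rates are Bernstein's inequality and the law of the iterated logarithm.

Several ingredients have precedents. The law of the radius is classical [4–6]. Bounding an empirical process uniformly in a parameter before inserting an estimator is a standard device, see van der Vaart and Wellner [8] and, for kernel methods, [9]. Lemma 3 below is the usual discretization argument, which [7] applies to the radial variable alone. Xu and Samworth ([10], Section 4.1) bound the Hellinger risk of a log-concave plug-in estimator through the discrepancy between the true and fitted bodies, using sample splitting. Closest to our approach is a suggestion of Ryan and Derumigny ([11], Section 6.1) for the elliptical case. They propose to move the parameter error into the argument of a Lipschitz generator by a data-dependent substitution, and leave the analysis of its Jacobian open. Our comparison is made at fixed parameter values, so it needs neither this Jacobian nor sample splitting.

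Section 2 describes the model. Section 3 introduces the estimator, states the results and relates them to [7]. Section 4 contains the proofs.

## 2. The Star-Shaped Model

Let $\Theta\subset\mathbb R^q$ be compact. For $\theta\in\Theta$, let $K(\theta)\subset\mathbb R^d$ be a compact star body which is symmetric about the origin and contains it as an interior point. Its Minkowski functional
$$h(\theta,u)=\inf\{\lambda\ge0:\ u\in\lambda K(\theta)\}$$
is positively homogeneous in $u$ and positive for $u\ne0$.

We collect shape, scale and location in $\tau=(\theta,\sigma,\mu)$, where $\sigma\in(0,\infty)^d$ and $\mu\in\mathbb R^d$. With $\Sigma=\operatorname{diag}(\sigma)$, put
$$R_\tau(x)=h(\theta,\Sigma^{-1}(x-\mu)),\qquad v_\tau=\det\Sigma\cdot\operatorname{vol}K(\theta).$$
Fix a generator $g\ge0$ with $\int_0^\infty r^{d-1}g(r)\,dr=1$. The star-shaped distribution $P_\tau$ has the density
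$$\varphi_\tau(x)=\frac{g(R_\tau(x))}{d\,v_\tau}.$$

As in [3,7], the radius is transformed by an increasing bijection $\psi$ of $[0,\infty)$. Its inverse is denoted by $\Psi$, and the power $\Psi^d$ is assumed to be continuously differentiable. Define
$$T_\tau=\psi\circ R_\tau,\qquad w=(\Psi^d)',\qquad \chi(t)=d^{-1}w(t)\,g(\Psi(t)).$$
The set $\{T_\tau\le t\}=\mu+\Psi(t)\Sigma K(\theta)$ has volume $v_\tau\Psi^d(t)$. Hence, for measurable $F\ge0$,
$$\int_{\mathbb R^d}F(T_\tau(u))\,du=v_\tau\int_0^\infty F(t)\,w(t)\,dt. \tag{1}$$
Replacing $F$ by $F\cdot(g\circ\Psi)/(d\,v_\tau)$ gives the fact on which the proof is built:
$$\text{for every }\tau,\text{ the variable }T_\tau\text{ has the density }\chi\text{ under }P_\tau. \tag{2}$$

## 3. Estimation of the Density

### 3.1. The Estimator

Let $X_1,X_2,\dots$ be independent with law $P=P_{\tau_0}$ and density $\varphi=\varphi_{\tau_0}$, where $\tau_0=(\theta_0,\sigma_0,\mu_0)$. The generator is unknown. The estimator $\hat\tau=(\hat\theta,\hat\sigma,\hat\mu)$ is computed from $X_1,\dots,X_n$, and $\hat\mu$ is the sample mean. We consider the two situations of [7].

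*Case I (given body).* There is no shape parameter, $\hat\sigma=\sigma_0$ is known, and $\int_0^\infty r^{d+1}g(r)\,dr<\infty$.

*Case II (fitted scale and shape).* Here $\int_0^\infty r^{d+3}g(r)\,dr<\infty$, and the model is normalized so that $\sigma_0$ is the vector of standard deviations of $X_1$. The point $\theta_0$ is interior to $\Theta$ and equals $\gamma(\rho)$, where $\rho$ is a vector of correlations of $X_1$ and the $\Theta$-valued map $\gamma$ has bounded partial derivatives near $\rho$. We take the sample standard deviations for $\hat\sigma$ and put $\hat\theta=\gamma(\hat\rho)$, where $\hat\rho$ consists of the sample correlations.

Given a kernel $k$ and a bandwidth $b=b(n)$, define for $a=(y,\tau)$ with $y\ge0$
$$f_a(u)=\frac1b\left[k\Big(\frac{y-T_\tau(u)}b\Big)+k\Big(\frac{y+T_\tau(u)}b\Big)\right].$$
Write $\mathbb P_nf=n^{-1}\sum_{i=1}^nf(X_i)$ and $P_\tau f=\int f\,dP_\tau$. The density estimator is
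$$\hat\varphi_n(x)=\frac{\mathbb P_nf_{\hat a}}{v_{\hat\tau}\,w(\hat y)},\qquad\text{where }\ \hat y=T_{\hat\tau}(x),\quad \hat a=(\hat y,\hat\tau). \tag{3}$$
This is the estimator given by Formulas (10), (11) and (19) of [7]. Indeed, $w(\psi(z))=d\,z^{d-1}/\psi'(z)$, and the star-generalized surface content used there equals $d\operatorname{vol}K(\theta)$.

### 3.2. Assumptions

Fix an even integer $p\ge2$.

**Assumption 1.** *We have $b\ln\ln n\to0$ and $b\ge C_1n^{-1/5}$ for some $C_1>0$. The kernel is even, Lipschitz continuous on $\mathbb R$ and zero outside $[-1,1]$. Moreover, $\int k(s)\,ds=1$ and $\int s^jk(s)\,ds=0$ for $0<j<p$.*

**Assumption 2.** *On $[0,\infty)$, the function $\psi$ is Lipschitz continuous, $w$ is positive and $p$ times continuously differentiable, and $g^{(p)}$ exists and is bounded.*

**Assumption 3.** *There are $\alpha\in(0,1]$ and a closed cube $\Theta_0\subset\Theta$ centered at $\theta_0$ such that $h$ is Hölder continuous of order $\alpha$ on $\Theta_0\times Q$ for every bounded $Q\subset\mathbb R^d$. If there is no shape parameter, $\Theta_0$ is omitted.*

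These conditions follow from those of [7]. Assumption 2 of [7] implies our Assumption 1. Assumption 3 of [7] and the hypothesis on $g$ in its theorems imply our Assumption 2. For the contours, [7] offers two alternatives, each imposed on $\Theta\times Q$ for all bounded $Q$ with $0\notin Q$:

* **(S)** The first partial derivatives of $h$ exist, are bounded and satisfy an additional Hölder condition (Assumptions 4 and 7 of [7]).
* **(H)** The function $h$ is Hölder continuous in $(\theta,u)$ of order $\bar\alpha\in(0.2,1]$ (Assumptions 5 and 8 of [7]).

Take for $Q$ a cube about the origin with the origin removed. Note that $h(\theta,0)=0$ and that $h(\theta,\cdot)$ is continuous along lines through the origin. Under (S), the mean value theorem on axis-parallel segments therefore gives Assumption 3 with $\alpha=1$. Under (H), the Hölder bound extends to the origin along rays, which gives Assumption 3 with $\alpha=\bar\alpha$.

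### 3.3. Convergence Properties

Put $\delta_n=\sqrt{\ln\ln n/n}$.

**Theorem 1.** *In Case I or II, let Assumptions 1–3 hold and let $D\subset\mathbb R^d$ be compact. Put $\kappa=p$ if $\mu_0\notin D$, and $\kappa=1/d$ if $\mu_0\in D$. Then*
$$\sup_{x\in D}|\hat\varphi_n(x)-\varphi(x)|=O\left(\sqrt{\frac{\ln n}{nb}}+\delta_n^\alpha+b^\kappa\right)\quad a.s.$$

This contains the main result of Liebscher and Richter.

**Corollary 1** ([7], Theorems 2 and 5)**.** *In Case I or II, let Assumptions 1 and 2 hold, together with (S) or (H). Put $r_n=\sqrt{\ln n/(nb)}$ under (S), and $r_n=n^{-\bar\alpha/2}b^{-1}$ under (H). Then, with $D$ and $\kappa$ as in Theorem 1,*
$$\sup_{x\in D}|\hat\varphi_n(x)-\varphi(x)|=O(r_n+b^\kappa)\quad a.s.$$

Under (H), Theorem 1 can be strictly sharper. For $p=2$, $b=(\ln n/n)^{1/5}$ and $\mu_0\notin D$, it gives the univariate rate $(\ln n/n)^{2/5}$ whenever $\alpha>4/5$. In Case I this covers every norm. For the $\ell_1$-norm and the maximum norm, which do not satisfy (S), the bound of Corollary 1 with $p=2$ is at best of order $n^{-1/3}$.

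The same argument yields the limit distribution.

**Theorem 2.** *In Case I or II, let Assumptions 1–3 hold with $\alpha=1$. For $x\ne\mu_0$, put $y_0=T_{\tau_0}(x)$, $c_0=1/(v_{\tau_0}w(y_0))$ and*
$$\bar\sigma^2=c_0^2\,\chi(y_0)\int k^2(s)\,ds,\qquad \Lambda=\frac{c_0}{p!}\,\chi^{(p)}(y_0)\int s^pk(s)\,ds.$$

*(i) We have $\hat\varphi_n(x)-\varphi(x)=Z_n+e_n$, where $e_n=\Lambda b^p+o(b^p)$ is nonrandom and $\sqrt{nb}\,Z_n\xrightarrow{d}\mathcal N(0,\bar\sigma^2)$.*

*(ii) If also $n^{1/(2p+1)}b\to C_2\in[0,\infty)$, then*
$$\sqrt{nb}\,(\hat\varphi_n(x)-\varphi(x))\xrightarrow{d}\mathcal N\big(C_2^{(2p+1)/2}\Lambda,\ \bar\sigma^2\big).$$

This gives Theorem 3 of [7], and Theorem 6 of [7] under (S). The wording of the latter also admits (H), but its proof uses (S). Example 1 in Section 4.3 shows that (H) alone does not suffice for asymptotic normality.

**Remark 1.** Formula (19) of [7] can also be read with $\operatorname{vol}K(\theta_0)$ in place of $\operatorname{vol}K(\hat\theta)$. By Lemmas 1 and 2(a) below, this multiplies (3) by $1+O(\delta_n^\alpha)$ a.s. All three statements therefore hold for that version too.

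## 4. Proofs

Assumptions 1–3 are in force, and $n$ is so large that $b\le1$. The letters $c,C$ denote positive constants which do not depend on $n$ or on the points and parameters under consideration.

### 4.1. Auxiliary Statements

**Lemma 1.** $\|\hat\tau-\tau_0\|=O(\delta_n)$ *a.s.*

**Proof.** By the law of the iterated logarithm [12], the mean of $n$ i.i.d. variables with finite variance differs from its expectation by $O(\delta_n)$ a.s. We have $\|X_1-\mu_0\|\le CR_{\tau_0}(X_1)$, and this radius has the density $r^{d-1}g(r)$. So the law applies to the coordinates of $X_i$ and, in Case II, to their pairwise products. By symmetry, $\mathbb EX_1=\mu_0$. Up to an error $O(1/n)$ from the divisor $n-1$ in the sample variances, $\hat\tau$ is a function of these sample means. This function is Lipschitz continuous near the vector of expectations and maps that vector to $\tau_0$. □

Fix a compact set $D$, and a closed cube $N$ centered at $\tau_0$ on which $\theta\in\Theta_0$ and all $\sigma_j>0$. Almost surely, $\hat\tau\in N$ for large $n$. Since $h$ is continuous and positive on $\Theta_0\times\{\|u\|=1\}$, homogeneity gives
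$$c\|u\|\le h(\theta,u)\le C\|u\|\qquad(\theta\in\Theta_0,\ u\in\mathbb R^d). \tag{4}$$
Hence there are a number $M>0$ and a ball $B$ such that
$$D\subset\{T_\tau\le M\}\subset\{T_\tau\le M+1\}\subset B\qquad\text{for all }\tau\in N.$$
Put $A=[0,M]\times N$.

**Lemma 2.** *(a) As functions of $\tau\in N$, the quantities $1/v_\tau$, $T_\tau(u)$ and $\varphi_\tau(u)$ are bounded and Hölder continuous of order $\alpha$, uniformly in $u\in B$.*

*(b) For $a\in A$, we have $|f_a|\le C/b$, and $f_a$ vanishes outside a subset of $B$ of volume at most $Cb$. In particular, $P(f_a\ne0)\le Cb$.*

*(c) For $a,a'\in A$, we have $\|f_a-f_{a'}\|_\infty\le Cb^{-2}\|a-a'\|^\alpha$.*

**Proof.** (a) In polar coordinates, $\operatorname{vol}K(\theta)=d^{-1}\int_{\|u\|=1}h(\theta,u)^{-d}\,du$. The claim for $1/v_\tau$ thus follows from (4) and Assumption 3. The same assumption shows that $R_\tau(u)$ is bounded and Hölder continuous in $\tau$, uniformly in $u\in B$. The other two claims follow because $\psi$ and $g$ are Lipschitz continuous on bounded intervals.

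(b) Since $|y-t|\le y+t$ for $y,t\ge0$, the function $f_a$ vanishes outside the shell $\{|T_\tau-y|\le b\}\subset B$. By (1), the volume of this shell is at most $2b\,v_\tau\max_{[0,M+1]}w\le Cb$. Finally, $k$ is bounded, and $\varphi$ is bounded on $B$.

(c) Both functions vanish outside $B$. On $B$, use (a) and the Lipschitz continuity of $k$. □

**Lemma 3.** *For each $n$, let $A_n\subset A$, and let $F_a=F_{n,a}$, $a\in A_n$, be nonrandom measurable functions on $\mathbb R^d$ with*
$$|F_a|\le C/b,\qquad P(F_a\ne0)\le Cb,\qquad \|F_a-F_{a'}\|_\infty\le Cn\|a-a'\|^\alpha .$$
*Then $\sup_{a\in A_n}|(\mathbb P_n-P)F_a|=O\big(\sqrt{\ln n/(nb)}\big)$ a.s.*

**Proof.** The set $A$ is bounded and finite-dimensional. So $A_n$ contains an $n^{-2/\alpha}$-net with at most $Cn^\ell$ points, where $\ell$ is fixed. Moving $a$ to a nearest net point changes $(\mathbb P_n-P)F_a$ by at most $C/n$, which is negligible.

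Bernstein's inequality ([13], Chapter 2) states that if $|F-PF|\le L$ and $PF^2\le V$, then
$$\Pr\{|(\mathbb P_n-P)F|>\varepsilon\}\le2\exp\Big(-\frac{n\varepsilon^2}{2V+2L\varepsilon/3}\Big).$$
For $F=F_a$ we can take $L,V\le C/b$, so the bound is at most $2\exp(-cnb\varepsilon^2)$ when $0<\varepsilon\le1$. Choose $\varepsilon=\lambda\sqrt{\ln n/(nb)}$ with $c\lambda^2=\ell+2$, and note that $\varepsilon\to0$. For large $n$, the probability that the deviation exceeds $\varepsilon$ at some net point is at most $Cn^{-2}$. The Borel–Cantelli lemma finishes the proof. □

### 4.2. Proving Strong Convergence

**Proof of Theorem 1.** Let $a=(y,\tau)$. By (2), and after reflecting the second kernel term to the negative half-line,
$$P_\tau f_a=\frac1b\int_{\mathbb R}k\Big(\frac{y-t}b\Big)\chi(|t|)\,dt=\chi(y)+\beta_n(y),$$
where
$$\beta_n(y)=\int_{-1}^1k(s)\big[\chi(|y-bs|)-\chi(y)\big]\,ds .$$
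This identity between nonrandom functions holds for every $a$, so we may evaluate it at $a=\hat a$. Since $\varphi_{\hat\tau}(x)=\chi(\hat y)/(v_{\hat\tau}w(\hat y))$, Formula (3) becomes
$$\hat\varphi_n(x)-\varphi(x)=\frac{(\mathbb P_n-P)f_{\hat a}+(P-P_{\hat\tau})f_{\hat a}+\beta_n(\hat y)}{v_{\hat\tau}\,w(\hat y)}+\varphi_{\hat\tau}(x)-\varphi(x). \tag{5}$$
Almost surely, for large $n$, we have $\hat a\in A$ for all $x\in D$. The denominator is then bounded away from zero, because $w$ is positive and continuous on $[0,M]$.

*The parameter error.* By Lemma 2(a,b), for every $a=(y,\tau)\in A$,
$$|(P-P_\tau)f_a|\le\sup_B|\varphi-\varphi_\tau|\int|f_a(u)|\,du\le C\|\tau-\tau_0\|^\alpha .$$
The difference $|\varphi_\tau(x)-\varphi(x)|$ obeys the same bound on $D$. By Lemma 1, uniformly in $x\in D$,
$$\hat\varphi_n(x)-\varphi(x)=\frac{(\mathbb P_n-P)f_{\hat a}+\beta_n(\hat y)}{v_{\hat\tau}\,w(\hat y)}+O(\delta_n^\alpha)\quad a.s. \tag{6}$$

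*The sampling error.* By Lemma 2(b,c) and $b^{-2}\le Cn$, Lemma 3 applies to $F_a=f_a$ and $A_n=A$. Thus $(\mathbb P_n-P)f_{\hat a}=O\big(\sqrt{\ln n/(nb)}\big)$ a.s., uniformly in $x\in D$.

*The smoothing bias.* On $[0,M+1]$ the function $\Psi^d$ is Lipschitz continuous. Its $d$-th root $\Psi$, and hence also $\chi$, is therefore Hölder continuous of order $1/d$ there. This gives $|\beta_n|\le Cb^{1/d}$ on $[0,M]$.

If $\mu_0\notin D$, then (4) and Lemma 1 provide $m>0$ such that, almost surely for large $n$, $\hat y\in[m,M]$ for all $x\in D$. Since $\Psi^d$ is positive on $(0,\infty)$, the function $\Psi$ is $p+1$ times continuously differentiable there. So $\chi^{(p)}$ exists and is bounded on $[m/2,M+1]$. For $b\le m/2$, Taylor's formula for $\chi$ and the vanishing moments of $k$ give $|\beta_n|\le Cb^p$ on $[m,M]$.

Inserting these bounds in (6) proves the theorem. □

**Proof of Corollary 1.** Under (S), we have $\alpha=1$ and $\delta_n\le r_n$. Under (H), we have $\alpha=\bar\alpha$, and $b\ln\ln n\to0$ gives $\delta_n^{\bar\alpha}=o(r_n)$. It remains to bound $\sqrt{\ln n/(nb)}$ under (H). If $b\ln n\le1$, it is at most $n^{-1/2}b^{-1}\le r_n$. Otherwise, for large $n$, it is at most $n^{-1/2}\ln n\le(\ln n)^{-p}\le b^p\le b^\kappa$. □

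### 4.3. Proving Asymptotic Normality

**Proof of Theorem 2.** Take $D=\{x\}$ and $a_0=(y_0,\tau_0)$. Lemmas 1 and 2(a) give $\|\hat a-a_0\|=O(\delta_n)$ a.s. Also $\delta_n=o((nb)^{-1/2})$, because $b\ln\ln n\to0$.

By Lemma 2(b,c) with $\alpha=1$, Lemma 3 applies to
$$F_a=n^{1/3}b\,(f_a-f_{a_0}),\qquad A_n=\{a\in A:\|a-a_0\|\le n^{-1/3}\}.$$
Almost surely, $\hat a\in A_n$ for large $n$. Since $n^{1/3}b\ge C_1n^{2/15}$, we obtain
$$(\mathbb P_n-P)(f_{\hat a}-f_{a_0})=o((nb)^{-1/2})\quad a.s.$$
The functions $\chi$ and $w$ are Lipschitz continuous near $y_0>0$. Hence $\beta_n(\hat y)=\beta_n(y_0)+O(\delta_n)$ and $1/(v_{\hat\tau}w(\hat y))=c_0+O(\delta_n)$ a.s. The numerator in (6) tends to zero a.s., so
$$\hat\varphi_n(x)-\varphi(x)=c_0(\mathbb P_n-P)f_{a_0}+c_0\beta_n(y_0)+o((nb)^{-1/2})\quad a.s.$$

Put $e_n=c_0\beta_n(y_0)$. Taylor's formula with Peano remainder gives $e_n=\Lambda b^p+o(b^p)$. For each $n$, the variables $\sqrt b\,f_{a_0}(X_i)$ are i.i.d. and bounded by $C/\sqrt b=o(\sqrt n)$. By (2), their variance for $b<y_0$ equals
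$$\int k^2(s)\chi(y_0-bs)\,ds-b\,(Pf_{a_0})^2,$$
which tends to $\chi(y_0)\int k^2(s)\,ds$. Lindeberg's theorem, or Chebyshev's inequality if this limit is zero, proves (i). Part (ii) follows from $\sqrt{nb}\,b^p\to C_2^{(2p+1)/2}$. □

The following example is not needed for the proofs above. It shows that Theorem 2 fails for $\alpha=1/2$.

**Example 1.** Consider Case I or II with $d=p=2$, no shape parameter, $\mu_0=0$, $\sigma_0=(1,1)$, $b=n^{-1/5}$ and
$$g(r)=6e^{-\sqrt6\,r},\qquad h(u)=c_1\big(\sqrt{|u_1|}+\sqrt{|u_2|}\big)^2,$$
where $c_1$ is chosen to give unit variances. Then (H) holds with $\bar\alpha=1/2$.

Let $x=(1,0)$ and $\varepsilon_n=\|\hat\tau-\tau_0\|$. By the central limit theorem, $\varepsilon_n=O_P(n^{-1/2})$. We have $R_{\hat\tau}(x)=c_1+2c_1|\hat\mu_2|^{1/2}+O(\varepsilon_n)$, and therefore, for some $c_2>0$,
$$\varphi_{\hat\tau}(x)-\varphi(x)=-c_2|\hat\mu_2|^{1/2}+O(\varepsilon_n).$$

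The sampling error and the smoothing bias in (5) are $o(n^{-1/4})$ a.s. To bound the remaining term, fix $\eta>0$ and split the shell carrying $f_{\hat a}$. By polar coordinates, the part within angle $\eta$ of the coordinate axes through $\hat\mu$ has volume at most $C\eta b$. On the rest, $|\varphi_{\hat\tau}-\varphi|\le C_\eta\varepsilon_n$ for large $n$, because $h$ is smooth off the axes and the shell stays away from the center. Thus
$$|(P-P_{\hat\tau})f_{\hat a}|\le C\eta\,\varepsilon_n^{1/2}+C_\eta\varepsilon_n .$$
As $\eta$ is arbitrary, this term is $o_P(n^{-1/4})$. Consequently,
$$n^{1/4}\big(\hat\varphi_n(x)-\varphi(x)\big)\xrightarrow{d}-c_2|Z|^{1/2},\qquad Z\sim\mathcal N(0,1).$$
In particular, $\sqrt{nb}\,(\hat\varphi_n(x)-\varphi(x))$ is not tight.
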